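\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\dto}{\stackrel{\rm d}{\to}}

\begin{document}

\title[A short proof for a maximum-entropy estimator]{A short proof of
asymptotic normality for a maximum-entropy estimator in dynamic random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the maximum-entropy model of a dynamic graph with constraints on
degrees and persisting degrees. Garlaschelli, Mandjes, Pijpers and Wang showed
that its moment estimator is consistent and asymptotically normal, with an
explicit covariance matrix. We derive their theorem from one identity for the
logarithmic derivative of an edge's transition probabilities. At the two
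transitions in which the edge keeps its state, the identity gives a $2\times2$
linear system. Its solution yields the covariance matrix, and its determinant
yields nonsingularity. Summed along a trajectory, the identity gives the
Gaussian limit and almost sure convergence. The proof computes no
autocovariances, and uses neither Perron--Frobenius theory nor a limit theorem
for dependent variables.

\medskip\noindent
{\sc Keywords.} Dynamic random graphs, maximum entropy, method of moments,
asymptotic normality.
\end{abstract}

\maketitle

\section{Introduction}

In a network that changes over time, vertices differ both in how many links they
have and in how long they keep them. A model for these two features needs two
parameters per vertex. One would like to recover them from counts made at the
vertices, without following individual links, and to know the size of the error
after $T$ observations.

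Garlaschelli, Mandjes, Pijpers and Wang \cite{GMPW} answered this question for a
maximum-entropy model. Their main result is that the moment estimator
$\widehat\theta_T$ of the parameter vector $\theta$ is {\it consistent} and
{\it asymptotically normal}:
\[
\sqrt T\,(\widehat\theta_T-\theta)\dto{\rm N}(0,\Sigma^{-1}).
\]
Here $\Sigma$ is the asymptotic covariance matrix of the observed moments, which
they find in closed form. Our aim is a short, self-contained proof of this
result, including the formula for $\Sigma$.

\medskip

Two lines of earlier work are relevant.

\begin{itemize}
\item[(a)] The first concerns the model and its estimation. Following the
principle of Jaynes \cite{J}, Clemente, Tessone and Garlaschelli \cite{CTG}
introduced the model and solved it by a mapping to one-dimensional Ising chains.
Moment estimators for other dynamic graphs are studied in \cite{HMW,MW}. The
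argument in \cite{GMPW} evaluates six families of limiting covariances from
autocovariance series, and appeals to the ergodic theorem and to a central limit
theorem for stationary processes. It then applies the delta method, and relates
the Jacobian of the moment equations to $\Sigma$ through the partition function.

\item[(b)] The second concerns inference for general Markov chains. The
classical treatment \cite{B} rests on a martingale central limit theorem. Closer
to this paper are the exponential families of transition matrices of Nakagawa
and Kanaya \cite{NK} and Nagaoka \cite{N}. Our formula \eqref{product} is an
instance of their definition, and \eqref{mean} is an instance of
\cite[Theorem 4]{N}. Hayashi and Watanabe \cite{HW} studied estimation in these
families. In \cite[\S\S6--7]{WH} they obtained the central limit theorem from
the moment generating function, which they bound by means of a
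Perron--Frobenius eigenvalue and eigenvector.

\noindent
The shortest route to the theorem of \cite{GMPW} that we can assemble from the
literature starts from this central limit theorem. It also needs a criterion
for the Hessian of the log-eigenvalue to be nonsingular
\cite[Lemmas 3.1 and 4.1]{HW}. The Hessian must then be evaluated, either by
differentiating the eigenvalue twice or through the fundamental matrix
\cite[Theorem 7.6]{WH}.
\end{itemize}

\medskip

Our simplification is the $2\times2$ linear system \eqref{system}, which comes
from differentiating each of the two diagonal transition probabilities once. It
gives the entries of $\Sigma$, its positive definiteness, and its relation to
the Jacobian. It therefore replaces the covariance series in (a), and both the
nonsingularity criterion and the Hessian evaluation in (b).

For the Gaussian limit we use a known idea, which is the likelihood-ratio form
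of the argument in \cite{WH}: a likelihood ratio has mean one, so a quadratic
log-likelihood with nonrandom Hessian forces normality. This goes back to
Le~Cam; see Geyer \cite[\S3]{G}. In our setting the required expansion follows
from the identity that produces \eqref{system}, and it also gives almost sure
convergence.

\medskip

Section~\ref{S2} sets up the model and derives this identity. Section~\ref{S3}
contains the proof, which ends with the theorem in \S\ref{SS:normal}; a
supplement in \S\ref{SS:finite} treats the finite-horizon form of the model.
Section~\ref{S4} works out an example.

\section{Framework and preliminaries}\label{S2}

This section recalls the setting of \cite{GMPW} and puts the transition
probabilities in product form.

\subsection{Dynamic random graph}
Fix $N\geq3$ vertices and a horizon $T\geq2$. For $i\neq j$ and $t=1,\ldots,T$,
let $A_{ij}(t)=A_{ji}(t)\in\{0,1\}$ indicate whether the edge $ij$ is present at
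time $t$. A realization of all these variables is a {\it trajectory}, denoted
by $g$.

The parameter is $\theta=(\alpha,\beta)\in\R^{2N}$. The edge $ij$ depends on it
through
\[
L_{ij}\theta:=(\alpha_i+\alpha_j,\ \beta_i+\beta_j)^\top ,
\]
which defines a $2\times2N$ matrix $L_{ij}$. For distinct $i,j,l$ we have
$2\alpha_i=(\alpha_i+\alpha_j)+(\alpha_i+\alpha_l)-(\alpha_j+\alpha_l)$, and
likewise for $\beta$. Hence
\begin{equation}\label{kernel}
L_{ij}z=0\ \text{ for all } i<j\quad\Longrightarrow\quad z=0 .
\end{equation}
The condition $N\geq3$ is implicit in \cite{GMPW}: for $N=2$ the parameter is
not identifiable and $\Sigma$ is singular.

\subsection{Observation process}
The data enter through the time-averaged degrees $\bar k_i$ and persisting
degrees $\bar h_i$, where
\[
\begin{pmatrix}\bar k_i\\ \bar h_i\end{pmatrix}:=\sum_{j\neq i}s_{ij},\qquad
s_{ij}:=\Big(\frac1T\sum_{t=1}^TA_{ij}(t),\
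\frac1{T-1}\sum_{t=1}^{T-1}A_{ij}(t)A_{ij}(t+1)\Big)^{\!\top}.
\]
We collect them in the $2N$-vector
$S_T:=(\bar k,\bar h)=\sum_{i<j}L_{ij}^\top s_{ij}$.

\subsection{Probability distribution}
The maximum-entropy distribution on trajectories is
\begin{equation}\label{gibbs}
\HH_\theta(g):=Z_T(\theta)^{-1}\exp\big(-T\,\theta^\top S_T(g)\big),
\end{equation}
with $Z_T(\theta)$ the normalizing constant. Thus $\theta$ is the vector of
Lagrange multipliers divided by $T$, written $(\bar\alpha,\bar\beta)$ in
\cite[\S3.1]{GMPW}. The limit theorem of that paper is formulated on this scale,
and for the following stationary, large-$T$ form of the model.

Consider an edge with parameter $(a,b)\in\R^2$. Put $x:=e^{-a}$, $y:=e^{-b}$ and
\[
D:=\sqrt{4x+(xy-1)^2},\qquad \lambda_\pm:=\tfrac12(1+xy\pm D),
\]
\begin{equation}\label{pq}
p:=\frac12+\frac{xy-1}{2D},\qquad
q:=p^2+p(1-p)\frac{\lambda_-}{\lambda_+},\qquad r:=1-2p+q .
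\end{equation}
(The eigenvalues in \cite{GMPW} carry a common factor $y^{1/4}(xy)^{-1/2}$,
which cancels here.) Since $D>|xy-1|$, we have $0<p<1$. The edge follows the
stationary Markov chain on $\{0,1\}$ with marginal law $\pi=(1-p,p)$ and
transition probabilities
\begin{equation}\label{trans}
P_{00}=\frac r{1-p},\qquad P_{01}=\frac{p-q}{1-p},\qquad
P_{10}=\frac{p-q}{p},\qquad P_{11}=\frac qp .
\end{equation}
It is present at a given time with probability $p$, and at two given consecutive
times with probability $q$.

Under $\PP_\theta$ the edges are independent chains of this kind, the edge $ij$
having parameter $L_{ij}\theta$. A subscript $ij$ on a function of $(a,b)$
means evaluation at $L_{ij}\theta$.

\subsection{Underlying Markovian dynamics}
Write $\lambda:=\lambda_+$ and
\[
\eta:=\frac{p-q}{p(1-p)}=2-P_{00}-P_{11}.
\]
The definitions give
\[
p=\frac{\lambda-1}{D},\qquad 1-p=\frac{\lambda-xy}{D},\qquad
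\eta=\frac D\lambda,\qquad (\lambda-1)(\lambda-xy)=x .
\]
So $P_{01}=p\eta=1-1/\lambda$ and $P_{10}=(1-p)\eta=1-xy/\lambda$, and the four
transition probabilities can be written as
\begin{equation}\label{product}
P_{uv}=\lambda^{-1}\,x^{u}\,y^{uv}\,(\lambda-1)^{v-u},\qquad u,v\in\{0,1\}.
\end{equation}
They are positive and smooth in $(a,b)$. In particular $q$, $r$ and $p-q$ are
positive, and $0<\eta<2$.

Let $\nabla$ be the gradient in $(a,b)$, and put $w:=\nabla\log(\lambda-1)$.
By \eqref{product},
\[
\nabla\log P_{uv}=-\nabla\log\lambda-(u,uv)^\top+(v-u)\,w .
\]
Average this with the weights $\pi_uP_{uv}$. The left-hand side gives
$\sum_u\pi_u\nabla\sum_vP_{uv}=0$, while $u$, $v$ and $uv$ have averages $p$,
$p$ and $q$. Therefore
\begin{equation}\label{mean}
-\nabla\log\lambda=(p,q)^\top ,
\end{equation}
and we arrive at the identity on which the proof rests:
\begin{equation}\label{key}
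\boxed{\ \nabla\log P_{uv}=\begin{pmatrix}p-u\\ q-uv\end{pmatrix}+(v-u)\,w .\ }
\end{equation}

\section{The estimator and its properties}\label{S3}

We now prove that the moment estimator is consistent and asymptotically normal.
The value of $w$ is never needed, because the last term of \eqref{key} vanishes
when $u=v$ (\S\ref{SS:est}) and telescopes along a trajectory (\S\ref{SS:mom}).

\subsection{Estimator}\label{SS:est}
The estimator $\widehat\theta_T$ solves the $2N$ moment equations
\begin{equation}\label{mom}
m(\widehat\theta_T)=S_T,\qquad\text{where}\quad
m(\theta):=\EE_\theta S_T=\sum_{i<j}L_{ij}^\top(p_{ij},q_{ij})^\top .
\end{equation}
For some trajectories, such as the one without any edges, there is no solution;
we then set $\widehat\theta_T:=0$.

To invert $m$ we need the matrix $C:=-\partial(p,q)/\partial(a,b)$.
Differentiate the relations $1-2p+q=(1-p)P_{00}$ and $q=pP_{11}$ from
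\eqref{trans}, using \eqref{key} with $u=v=0$ and $u=v=1$. The results are the
two rows of
\begin{equation}\label{system}
\begin{pmatrix}2-P_{00}&-1\\-P_{11}&1\end{pmatrix}C
=\begin{pmatrix}rp&rq\\ q(1-p)&q(1-q)\end{pmatrix}.
\end{equation}
Adding the rows gives $\eta\,(C_{11},C_{12})=(p+q-2p^2,\ 2q(1-p))$, in which
$p+q-2p^2=p(1-p)(2-\eta)$. The second row then gives $C_{21}$ and $C_{22}$, so
that
\begin{equation}\label{C}
C=\begin{pmatrix}
p(1-p)\dfrac{2-\eta}{\eta}&\dfrac{2q(1-p)}{\eta}\\[4mm]
\dfrac{2q(1-p)}{\eta}&\ q(1-q)+\dfrac{2q^2(1-p)^2}{p-q}
\end{pmatrix}.
\end{equation}
Taking determinants in \eqref{system} gives $\eta\det C=rq(p-q)>0$. As
$C_{11}>0$, the symmetric matrix $C$ is positive definite. By the chain rule,
the Jacobian of $m$ is $-\Sigma(\theta)$, where
\begin{equation}\label{Sigma}
\Sigma(\theta):=\sum_{i<j}L_{ij}^\top\, C(L_{ij}\theta)\,L_{ij},
\end{equation}
and $\Sigma(\theta)$ is positive definite by \eqref{kernel}.

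This is the matrix $\Sigma$ of \cite[\S3.2]{GMPW}. Indeed, the entries of
$C(L_{ij}\theta)$ are the numbers called $c^{(kk)}_{ij}$, $c^{(kh)}_{ij}$ and
$c^{(hh)}_{ij}$ there. Each $N\times N$ block of \eqref{Sigma} has the
corresponding $c_{ij}$ off the diagonal and $\sum_{j\neq i}c_{ij}$ on it.

The map $m$ is injective, because for $z\neq0$
\begin{equation}\label{monotone}
z^\top\big(m(\theta)-m(\theta+z)\big)
=\int_0^1z^\top\Sigma(\theta+\tau z)\,z\,{\rm d}\tau>0 .
\end{equation}
By the inverse function theorem, its range $M$ is open and $m^{-1}$ is smooth
on $M$.

\subsection{Asymptotic normality of the moments}\label{SS:mom}
From now on, $O(\cdot)$ bounds are uniform in the trajectory, in $T$, and in the
parameter on compact sets.

The path $u_1,\ldots,u_T$ of a single edge has probability
$\pi_{u_1}\prod_{t<T}P_{u_tu_{t+1}}$. By \eqref{key}, the logarithm of this
probability has gradient
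\[
\sum_{t=1}^{T-1}\begin{pmatrix}p-u_t\\ q-u_tu_{t+1}\end{pmatrix}
+(u_T-u_1)\,w+\nabla\log\pi_{u_1}.
\]
For the edge $ij$ this equals $T\big((p_{ij},q_{ij})^\top-s_{ij}\big)+O(1)$.
Multiplying by $L_{ij}^\top$ and summing over the edges, we find
\begin{equation}\label{score}
\nabla_\theta\log\PP_\theta(g)=T\big(m(\theta)-S_T(g)\big)+O(1).
\end{equation}

Fix $\theta,z\in\R^{2N}$, and write $\Sigma:=\Sigma(\theta)$ and
$U_T:=\sqrt T\,(S_T-m(\theta))$. For $\tau\in[0,1]$, Taylor's formula gives
$m(\theta-\tau z/\sqrt T)=m(\theta)+\tau\Sigma z/\sqrt T+O(1/T)$. Integrating
\eqref{score} along this segment yields
\[
\log\frac{\PP_{\theta-z/\sqrt T}(g)}{\PP_\theta(g)}
=z^\top U_T(g)-\tfrac12z^\top\Sigma z+O(T^{-1/2}).
\]
The likelihood ratio has mean one under $\PP_\theta$, and the error is uniform
in $g$. Hence
\begin{equation}\label{mgf}
\EE_\theta\exp(z^\top U_T)=\exp\big(\tfrac12z^\top\Sigma z+O(T^{-1/2})\big).
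\end{equation}
If moment generating functions converge at every point to the finite moment
generating function of a random vector, then the laws converge weakly to its law
(Curtiss \cite{C}, with the Cram\'er--Wold device). Thus
$U_T\dto{\rm N}(0,\Sigma)$.

Next, take for $z$ the coordinate vectors and their negatives. By \eqref{mgf}
and Markov's inequality, there is a constant $K$ such that
\[
\PP_\theta(\|U_T\|_\infty>c)\leq Ke^{-c}\qquad\text{for all $T$ and all $c>0$}.
\]
So $\|U_T\|^2$ is uniformly integrable, and $T\,{\rm Cov}_\theta(S_T)\to\Sigma$.
With $c=\varepsilon\sqrt T$ the bound is summable in $T$ for every
$\varepsilon>0$, so $S_T\to m(\theta)$ almost surely by the Borel--Cantelli
lemma.

\subsection{Asymptotic normality of the estimator}\label{SS:normal}
The limit $m(\theta)$ lies in the open set $M$. Almost surely, therefore,
$S_T\in M$ for all large $T$, and $\widehat\theta_T=m^{-1}(S_T)\to\theta$. The
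derivative of $m^{-1}$ at $m(\theta)$ is $-\Sigma^{-1}$, so
\[
\sqrt T\,(\widehat\theta_T-\theta)=-\Sigma^{-1}U_T+o(1)\,\|U_T\|
\qquad\text{almost surely}.
\]
By Slutsky's lemma the limit law is centered normal, with covariance matrix
$\Sigma^{-1}\Sigma\,\Sigma^{-1}=\Sigma^{-1}$. This completes the proof of the
result of \cite{GMPW}, which we can now state in full.

\begin{theorem}
Let $N\geq3$ and $\theta\in\R^{2N}$. The matrix $\Sigma$ given by \eqref{C} and
\eqref{Sigma} is positive definite, and the moment equations \eqref{mom} have at
most one solution. Under $\PP_\theta$, as $T\to\infty$:
\begin{itemize}
\item[(i)] $\sqrt T\,(S_T-m(\theta))\dto{\rm N}(0,\Sigma)$ and
$T\,{\rm Cov}(S_T)\to\Sigma$;
\item[(ii)] almost surely, the moment equations have a solution for all large
$T$, and $\widehat\theta_T\to\theta$;
\item[(iii)] $\sqrt T\,(\widehat\theta_T-\theta)\dto{\rm N}(0,\Sigma^{-1})$.
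\end{itemize}
\end{theorem}

\subsection{The finite-horizon model}\label{SS:finite}
In \cite[\S3.1]{GMPW} the finite-$T$ expressions are replaced by their limits
before the theorem is derived. As a supplement, we show that the theorem also
holds without this replacement. The data may be drawn from the law $\HH_\theta$
in \eqref{gibbs}, and the moment equations may use its exact mean
\[
m_T(\theta):=\sum_g\HH_\theta(g)S_T(g)=-T^{-1}\nabla_\theta\log Z_T(\theta).
\]
Both claims follow from the estimate
\begin{equation}\label{bias}
m_T=m+O(1/T).
\end{equation}

To prove it, note that $Z_T$ is a product over edges. An edge with parameter
$(a,b)$ contributes $\zeta_T(a,bT/(T-1))$, where by \eqref{product}
\[
\zeta_T(a,b):=\sum_{u_1,\ldots,u_T}x^{\sum_{t\leq T}u_t}\,y^{\sum_{t<T}u_tu_{t+1}}
=\lambda^{T-1}\sum_{u,v}x^v(\lambda-1)^{u-v}(P^{T-1})_{uv}.
\]
On compact sets the last sum is bounded away from zero, because $P^{T-1}$ is
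stochastic. Its gradient is $O(1)$, because
$(P^{T-1})_{uv}=\pi_v+(1-\eta)^{T-1}(\delta_{uv}-\pi_v)$ and $|1-\eta|<1$. So
\eqref{mean} gives $\nabla\log\zeta_T=-T(p,q)^\top+O(1)$. The substitution
$b\mapsto bT/(T-1)$ changes this gradient by $O(1)$, and \eqref{bias} follows.

\smallskip

(a) {\it The law of the data.} We have
$\nabla_\theta\log\HH_\theta(g)=T(m_T(\theta)-S_T(g))$. By \eqref{bias}, the law
$\HH_\theta$ satisfies \eqref{score}, and nothing else about the law was used
after that equation. The theorem thus holds under $\HH_\theta$. Part (ii) is
valid however the samples for different $T$ are coupled.

\smallskip

(b) {\it The moment equations.} The solutions of $m_T(\vartheta)=S_T$ are the
critical points of
\[
F_T(\vartheta):=\vartheta^\top S_T+T^{-1}\log Z_T(\vartheta).
\]
The Hessian of $F_T$ is $T$ times the covariance matrix of $S_T$ under
$\HH_\vartheta$. Suppose that $z^\top S_T(g)$ is constant in $g$. Compare the
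empty trajectory with those containing only the edge $ij$, at time $1$ or at
times $1$ and $2$. This gives $L_{ij}z=0$ for all $i<j$, and so $z=0$. Hence
$F_T$ is strictly convex, and there is at most one solution $\widetilde\theta_T$.

Choose $\kappa,K'>0$ such that $\Sigma(\cdot)\geq\kappa I$ and
$\|m_T-m\|\leq K'/T$ on the closed unit ball around $\theta$. Under either law,
almost surely for large $T$, we have $m(\widehat\theta_T)=S_T$, and this unit
ball contains the closed ball $B_T$ of radius $2K'/(\kappa T)$ around
$\widehat\theta_T$. For $\widehat\theta_T+z$ on the boundary of $B_T$,
\eqref{monotone} gives
\[
z^\top\nabla F_T(\widehat\theta_T+z)
=z^\top\big(m(\widehat\theta_T)-m_T(\widehat\theta_T+z)\big)
\geq\kappa\|z\|^2-K'\|z\|/T>0 .
\]
The minimum of $F_T$ over $B_T$ is therefore attained in the interior. So
$\widetilde\theta_T$ exists and lies within $2K'/(\kappa T)$ of
$\widehat\theta_T$, and it inherits (ii) and (iii).

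\section{Numerical illustration}\label{S4}

We close with an example that can be computed exactly. Let all vertices have the
same parameters, chosen so that $x=2/9$ and $y=3$ on every edge. Then $D=1$,
$\lambda=4/3$ and $(p,q,r)=(1/3,1/6,1/2)$. The system \eqref{system} reads
\[
\begin{pmatrix}5/4&-1\\-1/2&1\end{pmatrix}C
=\begin{pmatrix}1/6&1/12\\1/9&5/36\end{pmatrix},
\qquad\text{so}\qquad
C=\frac1{108}\begin{pmatrix}40&32\\32&31\end{pmatrix}.
\]
With $J$ the $N\times N$ all-ones matrix, $\Sigma=C\otimes((N-2)I+J)$, and hence
\[
\Sigma^{-1}=\frac1{2(N-2)}\begin{pmatrix}31&-32\\-32&40\end{pmatrix}
\otimes\Big(I-\frac{J}{2N-2}\Big).
\]
For $N=3$, the limit laws of $\sqrt T(\widehat\alpha_i-\alpha_i)$ and
$\sqrt T(\widehat\beta_i-\beta_i)$ have variances $93/8$ and $15$. Their
correlation is $-32/\sqrt{1240}\approx-0.91$ for every $N\geq3$.

\end{document}
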